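# Existence and Non-existence of Bregman Flows for Continuous Pseudo-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Bregman projection methods for variational inequalities in Banach spaces are built on discretizations of the flow $\frac{d}{dt}\nabla f(x)=-Ax$. In a Hilbert space with quadratic $f$, this flow exists for every continuous monotone operator, with no Lipschitz condition. We decide whether the same holds in $L^p(\mu)$, where $1<p<\infty$, $\mu$ is $\sigma$-finite and $\nabla f$ is a duality mapping. It holds if and only if $p=2$ or $\mu$ is purely atomic. In these cases, local trajectories exist for every continuous pseudo-monotone operator on every closed convex set. In all other cases, we construct a convex function whose flow exists on no time interval, for a dense set of initial points. Its gradient is Hölder continuous of every order less than one, and Lipschitz continuous if $p>2$. When $p>2$, $\mu$ is not purely atomic and $f=\|\cdot\|^p/p$, existence fails even for a continuous affine monotone operator. In $\ell_p$, $p\ne2$, trajectories exist but need not be unique. As an application, the exponential formula fails for Bregman resolvents in $L^p[0,1]$, $p\neq2$.

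**Keywords** Variational inequality · Pseudo-monotone operator · Bregman distance · Mirror flow · Doubly nonlinear equation · Banach space

**Mathematics Subject Classification** 47J35 · 47J20 · 34G20 · 47H05 · 65K15

## 1 Introduction

In the 1960s, Browder [1] and Kōmura [2] showed that monotonicity can replace the Lipschitz condition in the Cauchy problem $x'=-Ax$ in a Hilbert space. Continuity alone cannot. Peano's theorem fails in Hilbert space [3], and indeed in every infinite-dimensional Banach space [4]; see also [5]. Martin [6] and Crandall and Liggett [7] extended the positive theory to accretive operators, which map a Banach space $E$ into itself. The operators of variational inequalities, however, map $E$ into $E^*$. For them, the corresponding problem is
$$\frac{d}{dt}\nabla f(x(t))=-Ax(t),\qquad x(0)=x_0,\tag{1}$$
where $f$ is a convex function, typically a power of the norm.

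Nemirovski and Yudin [8] derived mirror descent from (1). One Euler step for (1), followed by a Bregman projection, is also the basic step in the Banach space versions of the methods of Korpelevich [9] and of Iusem and Svaiter [10]. Jolaoso, Taiwo, Alakoya and Mewomo [11] built on this step an algorithm for reflexive spaces in which $A$ is only assumed continuous and pseudo-monotone, and they illustrated it in $\ell_3$. This raises the question of whether the underlying dynamical system exists under those hypotheses.

Earlier work does not answer it. Flows of type (1) have been studied in finite dimensions [12,13], and pseudo-monotone dynamics in Hilbert spaces under a Lipschitz condition [14]. The abstract existence theorems for doubly nonlinear equations in [15,16] use compactness hypotheses, and [16] contains examples of non-uniqueness for other pairs of operators. For sweeping processes in Banach spaces, Bernicot and Venel [17] assume a form of weak continuity of the duality mapping. Weakly continuous duality mappings exist on $\ell_p$, but not on $L^p[0,1]$ for $p\ne2$ [18]. For an unbounded operator such as differentiation, (1) is a conservation law and develops shocks. To our knowledge, it was not known whether (1) can fail to have a solution when $A$ is monotone, continuous and everywhere defined.

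Prompted by the setting of [11], we settle this question for Lebesgue spaces. For $f=\|\cdot\|^p/p$, the situation is as follows.

| Space | Local existence for (1) |
|---|---|
| $\ell_p$ or $L^2$ | holds for every continuous pseudo-monotone $A$ |
| $L^p[0,1]$, $p<2$ | holds for locally Lipschitz $A$; fails for a convex gradient that is Hölder of every order $\alpha<1$ |
| $L^p[0,1]$, $p>2$ | fails for a Lipschitz convex gradient, and for a continuous affine monotone $A$ |

The convex counterexample works simultaneously for all duality mappings and for smooth integral kernels such as $\int(1+x^2)^{p/2}$.

The idea of amplifying small impulses in infinitely many directions comes from the counterexamples to Peano's theorem [3,4], and convex functions assembled from infinitely many stages go back to Baillon [19]. Monotonicity prevents such amplification in the Hilbert space equation $x'=-Ax$. We obtain it from the variation of the curvature of $f$ along the trajectory.

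## 2 Preliminaries

Throughout, $E$ is a real reflexive Banach space, $C\subset E$ is nonempty, closed and convex, $1<p<\infty$ and $1/p+1/q=1$. Measures are $\sigma$-finite, and $|\cdot|$ denotes a Hilbert norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote estimates up to positive constants, which never depend on the index $k$ or the time $t$.

An operator $A:C\to E^*$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in C$. Monotone operators, and in particular gradients of convex functions, are pseudo-monotone. We write
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

The Bregman distance of a differentiable convex function $f$ is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. It satisfies
$$D_f(z,y)-D_f(z,x)=D_f(x,y)+\langle\nabla f(x)-\nabla f(y),z-x\rangle.\tag{2}$$

**Definition 2.1** A convex function $f:E\to\mathbb R$ is a *kernel* if

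- (K1) $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
- (K2) $f$ is Fréchet differentiable and $\nabla f$ is uniformly continuous on bounded sets;
- (K3) $\delta(R,\varepsilon):=\inf\{D_f(y,x):\|x\|\le R,\ \|y-x\|\ge\varepsilon\}>0$ for all $R,\varepsilon>0$.

These are the usual conditions, as in [11]. They imply that $\nabla f$ is a bijection of $E$ onto $E^*$ with inverse $\nabla f^*$, and that both maps are bounded and uniformly continuous on bounded sets [20]. The Bregman projection $y=\mathrm{Proj}^f_C(x)$ is the unique $y\in C$ with $\langle\nabla f(y)-\nabla f(x),z-y\rangle\ge0$ for all $z\in C$.

**Definition 2.2** (a) A kernel is *radial* if $f(x)=\Phi(\|x\|)$, where $\varphi=\Phi'$ is an increasing homeomorphism of $[0,\infty[$. Then $\nabla f$ is the duality mapping with gauge $\varphi$. We write $J_p$ for the gradient of $\|\cdot\|^p/p$.

(b) A kernel on $L^p(\mu)$ is a *$p$-kernel* if $\nabla f(0)=0$ and $\nabla f(x)=\theta(x)\,\beta\circ x$ for $x\ne0$. Here $\theta$ is positive and continuous on $L^p(\mu)\setminus\{0\}$, and $\beta$ is an increasing homeomorphism of $\mathbb R$ with $\beta(0)=0$ and $|\beta(s)|\asymp|s|^{p-1}$ for $|s|\ge1$.

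On a uniformly convex and uniformly smooth space, every gauge defines a radial kernel [20]. Every radial kernel on $L^p(\mu)$ is a $p$-kernel.

To allow constraints, we use an integral formulation in the spirit of Bénilan; compare [21].

**Definition 2.3** Let $A:C\to E^*$ be continuous. A *trajectory from $x_0$* is a continuous map $x:[0,T]\to C$, for some $T>0$, such that $x(0)=x_0$ and
$$D_f(z,x(t))-D_f(z,x(s))\le\int_s^t\langle Ax(\tau),z-x(\tau)\rangle\,d\tau\qquad(z\in C,\ s\le t).\tag{3}$$

**Remark 2.1** For curves in the interior of $C$, and in particular when $C=E$, (3) is equivalent to (1). Indeed, (1) gives equality in (3) by the chain rule, because $D_f(z,x)=f(z)-\langle\nabla f(x),z\rangle+f^*(\nabla f(x))$. Conversely, (2) and (3) give
$$\Big\langle\nabla f(x(t))-\nabla f(x(s))+\int_s^tAx(\tau)\,d\tau,\ x(s)-z\Big\rangle\le o(t-s),$$
uniformly in $s$ and in $z$ from a ball of fixed radius about $x(s)$. Hence $\nabla f(x(t))+\int_0^tAx(\tau)\,d\tau$ is constant.

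The next lemma is a variant of Minty's argument.

**Lemma 2.1** *Let $A:C\to E^*$ be continuous and pseudo-monotone. If $x_n\in C$, $x_n\rightharpoonup w$ and $\|Ax_n\|\le M$, then $\liminf_n\langle Ax_n,x_n-w\rangle\ge0$.*

*Proof* If $w\in VI(C,A)$, pseudo-monotonicity gives $\langle Ax_n,x_n-w\rangle\ge0$ for all $n$. Otherwise, choose $y\in C$ with $\langle Aw,w-y\rangle>0$ and put $z=w+\varepsilon(y-w)$. For small $\varepsilon>0$ we have $\langle Az,w-z\rangle>0$. Thus, for large $n$, $\langle Az,x_n-z\rangle>0$, and so $\langle Ax_n,x_n-z\rangle\ge0$. It follows that $\langle Ax_n,x_n-w\rangle\ge-\varepsilon M\|y-w\|$ for large $n$. Let $\varepsilon\downarrow0$. □

**Lemma 2.2** *Let $H$ be a Hilbert space and $\gamma,\eta>0$. There is a convex function $\Xi_{\gamma,\eta}(z,\chi)\ge0$ on $H\times\mathbb R$, even in each variable and zero at the origin, whose gradient is bounded by $1$ and is $\eta^{-1}$-Lipschitz. Its partial gradient in $z$ is a nonnegative multiple of $z$, and*
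$$\nabla_z\Xi_{\gamma,\eta}(z,\chi)=\begin{cases}0,&|\chi|>\gamma+|z|+2\eta,\\ z/\max\{\eta,|z|\},&|\chi|<\gamma-\eta.\end{cases}$$

*Proof* Take the Moreau envelope with parameter $\eta$ (see [22]) of the convex $1$-Lipschitz function $\Theta(z,\chi)=\max\{|z|,|\chi|-\gamma\}$. The gradient bounds are standard. The envelope is convex and depends only on $|z|$ and $|\chi|$, so its partial gradient is a nonnegative multiple of $z$.

The proximal point of $(z,\chi)$ lies in the closed ball of radius $\eta$ about $(z,\chi)$. On a neighbourhood of this ball, $\Theta(z',\chi')$ equals $|\chi'|-\gamma$ in the first case and $|z'|$ in the second. This gives both formulas. □

## 3 Main Results

### 3.1 Existence

Let $f$ be a kernel and let $A:C\to E^*$ be continuous. We construct trajectories from the following scheme.

**Algorithm 3.1**

**Step 0:** Choose $x_0\in C$ and $\lambda>0$.

**Step 1:** For $j\ge0$, compute $x_{j+1}=\mathrm{Proj}^f_C\big(\nabla f^*(\nabla f(x_j)-\lambda Ax_j)\big)$.

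**Step 2:** Put $x^\lambda(t)=x_j$ for $j\lambda\le t<(j+1)\lambda$.

Fix $r\in\,]0,1]$ and $M>0$ such that $\|Ax\|\le M$ whenever $x\in C$ and $\|x-x_0\|\le r$.

**Lemma 3.1** *There are $T>0$, depending only on $f$, $r$, $M$ and a bound for $\|x_0\|$, and a continuous nondecreasing function $\omega$ with $\omega(0)=0$, such that for small $\lambda$ and $0\le s\le t\le T$,*
$$\|x^\lambda(t)-x_0\|\le r,\qquad\|x^\lambda(t)-x^\lambda(s)\|\le\omega(t-s+\lambda).$$
*For each $z\in C$, the curve $x^\lambda$ satisfies (3) up to an error that tends to zero with $\lambda$.*

*Proof* By (2) and the characterization of the projection,
$$D_f(z,x_{j+1})+D_f(x_{j+1},x_j)\le D_f(z,x_j)+\lambda\langle Ax_j,z-x_{j+1}\rangle\qquad(z\in C).\tag{4}$$
Take $R\ge\|x_0\|+2$, choose $T$ with $4MT<\delta(R,r)$, and let $\lambda<\min\{T,\delta(R,1)/M\}$.

Suppose that $j\lambda\le T$ and that $x_0,\dots,x_j$ lie within distance $r$ of $x_0$. Taking $z=x_j$ in (4) gives $D_f(x_{j+1},x_j)\le\lambda M\|x_{j+1}-x_j\|$. By convexity, $D_f(y,x_j)\ge\delta(R,1)\|y-x_j\|$ when $\|y-x_j\|\ge1$. Hence $\|x_{j+1}-x_j\|<1$. Summing (4) with $z=x_0$ now gives
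$$D_f(x_0,x_{j+1})\le2M(j+1)\lambda<\delta(R,r),$$
so $\|x_{j+1}-x_0\|<r$. This proves the first estimate by induction.

Summing (4) with $z=x_i$ gives $D_f(x_i,x_j)\le2M(j-i)\lambda$ for $i\le j$, and (K3) provides $\omega$. Finally, replace $x_{j+1}$ by $x_j$ in the last term of (4) and sum. This yields (3) with an error $O(\omega(\lambda)+\lambda)$. □

**Theorem 3.1** *Let $A:C\to E^*$ be continuous and pseudo-monotone, and let $f$ be a kernel. Assume that either*

*(a) $\nabla f$ is weakly sequentially continuous, or*

*(b) $f$ is radial and $J_p$ is weakly sequentially continuous on $E$ for some $p>1$.*

*Then, for every $x_0\in C$, there is $T>0$ such that every sequence $\lambda_n\to0$ has a subsequence along which $x^{\lambda_n}$ converges in norm, uniformly on $[0,T]$, to a trajectory from $x_0$. If, in addition, $A$ is bounded on bounded sets and $VI(C,A)\ne\emptyset$, this trajectory extends to $[0,\infty[$.*

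*Proof* Write $x^n=x^{\lambda_n}$. By Lemma 3.1 and a diagonal argument, we may assume that $x^n(t)\rightharpoonup w(t)\in C$ and $\|x^n(t)\|\to N(t)$ for all $t\in[0,T]$. Both $w$ and $N$ have modulus of continuity $\omega$. For $s\le\tau\le t$, Lemma 2.1 gives
$$\limsup_n\langle Ax^n(\tau),w(s)-x^n(\tau)\rangle\le M\omega(t-s).$$
Hence, by Lemma 3.1 and Fatou's lemma,
$$\limsup_n\big[D_f(w(s),x^n(t))-D_f(w(s),x^n(s))\big]\le M(t-s)\,\omega(t-s).\tag{5}$$
We claim that $d(t):=\limsup_nD_f(w(t),x^n(t))$ vanishes.

*Case (a).* By (2) and weak continuity, $D_f(w(t),x^n(t))\le D_f(w(s),x^n(t))+o(1)$. Thus (5) gives $d(t)-d(s)\le M(t-s)\omega(t-s)$. Summing over finer and finer partitions yields $d(t)\le d(0)=0$.

*Case (b).* We record the loss of norm in an extra coordinate. Put
$$\rho=(N^p-\|w\|^p)^{1/p},\qquad X=(w,\rho)\in E\oplus_p\mathbb R,$$
and let $\hat f=\Phi(\|\cdot\|)$ on $E\oplus_p\mathbb R$. Then $\|X\|=N$ and
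$$\nabla\hat f(X)=\varphi(N)N^{1-p}\,(J_pw,\rho^{p-1}),$$
read as zero when $N=0$. Let $\pi$ be the last coordinate of $\nabla\hat f(X)$. It is continuous in $t$, and it is positive exactly when $\rho$ is. Since $J_px^n(t)\rightharpoonup J_pw(t)$,
$$D_f(z,x^n(t))\to D_{\hat f}((z,0),X(t))\qquad(z\in E).$$
Apply (2) to $\hat f$ with the points $(w(s),0)$, $X(t)$ and $X(s)$. It shows that the left side of (5) equals $D_{\hat f}(X(s),X(t))+\rho(s)(\pi(t)-\pi(s))$. Therefore
$$\rho(s)\,(\pi(t)-\pi(s))\le M(t-s)\,\omega(t-s).$$
So $\pi$ is nonincreasing on every compact interval on which it is positive. As $\pi(0)=0$, it follows that $\pi\equiv0$. Hence $\rho\equiv0$ and $d\equiv0$.

By (K3), $x^n(t)\to w(t)$ in norm, and by Lemma 3.1 the convergence is uniform. Dominated convergence gives (3) for $w$.

For the last assertion, take $z\in VI(C,A)$. The integrand in (3) is nonpositive, so trajectories stay in $\{x:D_f(z,x)\le D_f(z,x_0)\}$. This set is bounded, because $f^*(\xi)/\|\xi\|\to\infty$ and $\nabla f^*$ is bounded on bounded sets. The time $T$ can be chosen uniformly on it, and we concatenate. □

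### 3.2 Convex Counterexamples

In the rest of Section 3, $C=E$ and $p\ne2$. A sequence of numbers, or of functions of $t$, is *negligible* if it is $O(\varepsilon^k)$ for every $\varepsilon>0$, uniformly in $t$.

The construction uses a chain of blocks with dual coordinates $(c_k,v_k)$. The scalar $c_k$ moves at almost constant speed and controls the curvature of $f^*$ on block $k$. Blocks $k+1$ and $k$ are coupled only near the time $2^{-k}$, when the curvature is much larger on block $k+1$. The vector $v_{k+1}$ is then pushed into block $k$, amplified and shifted by one coordinate. Since these times accumulate at $0$, a solution would contain a vector that has been shifted infinitely often.

Choose
$$(\nu,B,\Lambda)=\begin{cases}(0,\ 2,\ 5\cdot4^{q-2}),&q>2,\\ (1,\ 10^{1/(2-q)},\ 1/2),&q<2,\end{cases}$$
and put
$$t_k=2^{-k},\quad\tau_k=4^{-k},\quad m_k=1/k!,\quad b_k=B^{-k},\quad F_k=5^km_k,\quad L_k=\Lambda^k,$$
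$$\eta_k=F_k/L_k,\qquad\gamma_k=(b_k\tau_k/k)^{q-1},\qquad\psi_k(s)=b_k\int_s^\infty\min\{1,(2-k^2r)^+\}\,dr.$$
The function $\psi_k$ is convex, $\psi_k'(s)=-b_k$ for $s\le k^{-2}$, and $\psi_k(s)=0$ for $s\ge2k^{-2}$.

Let $H$ be a Hilbert space and $S:H\to H$ a linear isometry. Let $U_k:\mathbb R\times H\to E^*$, $k\ge1$, be uniformly bounded linear maps. Write
$$U_k^*x=(\chi_k(x),y_k(x)),\qquad z_k=S^*y_k-k^{-2}y_{k+1},\qquad\Xi_k=\Xi_{\gamma_k,\eta_k}.$$
For $n\in\mathbb N\cup\{\infty\}$, define the convex function
$$\Psi_n=\sum_{k\ge1}\psi_k(\chi_k)+\sum_{1\le k<n}F_k\,\Xi_k(z_k,\chi_{k+\nu}),\qquad\Psi=\Psi_\infty.\tag{6}$$

The gradients of the $k$th terms have norm $\lesssim b_k$ and $\lesssim F_k$, with Lipschitz constants $\lesssim k^2b_k$ and $\lesssim L_k$. Moreover, $\sum F_k^{1-\alpha}L_k^\alpha<\infty$ for $0<\alpha<1$, and $\sum L_k<\infty$ if $p>2$. Thus $\Psi$ is Fréchet differentiable, $\nabla\Psi_n\to\nabla\Psi$ uniformly, and
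$$\nabla\Psi\ \text{ is bounded, is Hölder of every order }\alpha<1,\text{ and is Lipschitz if }p>2.\tag{7}$$

The function $\psi_k+F_{k-\nu}\Xi_{k-\nu}(0,\cdot)$ has a minimizer $\bar s_k\in[0,2k^{-2}]$, where the second term is omitted if $k-\nu=0$. Since $\Xi_k(z,\chi)\ge\Xi_k(0,\chi)$,
$$\text{every }\bar x\text{ with }U_k^*\bar x=(\bar s_k,0)\text{ for all }k\text{ minimizes }\Psi.\tag{8}$$

Put $(w_k,\zeta_k)=F_k\nabla\Xi_k(z_k,\chi_{k+\nu})$ for $1\le k<n$, and $(w_k,\zeta_k)=0$ otherwise. Then
$$-\nabla\Psi_n=\sum_{k\ge1}U_k\big(-\psi_k'(\chi_k)-\zeta_{k-\nu},\ -Sw_k+(k-1)^{-2}w_{k-1}\big),\tag{9}$$
where the term containing $w_0$ is omitted.

**Lemma 3.2** *Let $0<T\le1$, $M\ge1$ and $k_0\ge2$. Evaluate $\chi_k,y_k,z_k,w_k,\zeta_k$ along a continuous curve $x:[0,T]\to E$. For $k\ge k_0$, let $(c_k,v_k)$ solve*
$$c_k'=-\psi_k'(\chi_k)-\zeta_{k-\nu},\qquad v_k'=-Sw_k+(k-1)^{-2}w_{k-1},\tag{10}$$
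*with $c_k(0)=-b_kt_{k-\nu}$ and $|v_k(0)|\le m_k$. Suppose that for all $k\ge k_0$ and all $t$ there are positive numbers $r_k,\kappa_k,\tilde\kappa_k$ with*
$$\begin{gathered}\chi_k=\tilde\kappa_kc_k,\qquad y_k=\kappa_kv_k,\qquad\kappa_k,\tilde\kappa_k\in[M^{-1}r_k^{q-2},\,Mr_k^{q-2}],\\ \max\{|c_k|,|v_k|\}\le r_k\le|c_k|+|v_k|+m_k.\end{gathered}\tag{11}$$
*Then there is $K=K(p,M,T,k_0)\ge9$ such that the vectors $V_k=v_k(t_k+\tau_k)$, $k\ge K$, have the following properties.*

*(i) If $K\le k<n$ and $S^*v_k(0)=0$, then $V_k=v_k(0)+g_kSV_{k+1}$, where $g_k\ge0$ and*
$$g_k|V_{k+1}|\ge\min\{m_k,\ \tfrac12k^2|V_{k+1}|\}.$$

*(ii) If $K\le n<\infty$, then $V_n=v_n(0)$.*

*Proof* All estimates below hold for large $k$, with constants depending only on $p$ and $M$.

*Step 1: a priori bounds.* Since $|w_k|,|\zeta_k|\le F_k$, the sequence $v_k$ is negligible and $r_k\lesssim b_k$. By (11), $|y_k|\le M|v_k|^{\min\{1,q-1\}}$, so $y_k$ and $z_k$ are negligible. Also $|\chi_k|\le Mr_k^{q-1}\le k^{-2}$, so $\psi_k'(\chi_k)=-b_k$. Hence
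$$c_k(t)=b_k(t-t_{k-\nu})+\text{negligible},\qquad r_k=|c_k|+\text{negligible}.\tag{12}$$

*Step 2: the times of coupling.* Let
$$I_k=[t_k-\tau_k,\ t_k+\tau_k],\qquad I_k'=[t_k-k^{-2}\tau_k,\ t_k+k^{-2}\tau_k].$$
For large $k$ the intervals $I_k$ lie in $[0,T]$, and $I_{k+1}$ lies strictly to the left of $I_k$. Note that $z_k/\gamma_k$ and $\eta_k/\gamma_k$ tend to zero.

For $t\notin I_k$, (11) and (12) give $|\chi_{k+\nu}|\gtrsim(b_k\tau_k)^{q-1}=k^{q-1}\gamma_k$. For $t\in I_k'$, they give $|\chi_{k+\nu}|\lesssim(k^{-2}b_k\tau_k)^{q-1}=k^{1-q}\gamma_k$. By Lemma 2.2,
$$w_k=0\ \text{ outside }I_k,\qquad|w_k|=\min\{F_k,L_k|z_k|\}\ \text{ on }I_k'.\tag{13}$$
Thus $v_k$ changes only during $I_k$ and $I_{k-1}$. Since $w_n=0$ for finite $n$, this proves (ii).

*Step 3: comparison of curvatures.* On $I_k$, (12) gives $r_{k+\nu}\lesssim(4B)^{-k}$ and $r_{k+1-\nu}\asymp(2B)^{-k}$. Therefore
$$\kappa_k\lesssim(4B)^{-k(q-2)},\qquad\kappa_{k+1}\gtrsim(2B)^{-k(q-2)}\qquad\text{if }q>2,$$
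$$\kappa_k\lesssim(2B)^{k(2-q)},\qquad\kappa_{k+1}\gtrsim(4B)^{k(2-q)}\qquad\text{if }q<2.$$
In both cases $\kappa_k/\kappa_{k+1}\lesssim2^{-k|q-2|}$. By the choice of $B$ and $\Lambda$,
$$\kappa_k\le\tfrac12k^{-4}\kappa_{k+1},\qquad L_k\kappa_{k+1}\gtrsim5^k\qquad\text{on }I_k.\tag{14}$$

*Step 4: the transfer.* Write $V=V_{k+1}$ and $u(t)=-\int_{t_k-\tau_k}^tw_k$. On $I_k$ we have $v_k=v_k(0)+Su$ and $v_{k+1}=V-k^{-2}u$. Since $S^*S=I$ and $S^*v_k(0)=0$, the derivative $u'$ is a nonnegative multiple of
$$-z_k=k^{-2}\kappa_{k+1}V-(\kappa_k+k^{-4}\kappa_{k+1})\,u.$$
Hence the component of $u$ orthogonal to $V$ has nonincreasing norm, and so it vanishes. If $V=0$, then $u=0$ and (i) holds.

Otherwise write $u=aV/|V|$ and put $a^*=k^2|V|/2$. Whenever $a\le a^*$, (14) shows that $-z_k$ is a positive multiple of $V$ and that
$$|z_k|\ge\tfrac14k^{-2}\kappa_{k+1}|V|=\tfrac12k^{-4}\kappa_{k+1}a^*.$$
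So $a$ is nondecreasing while $a\le a^*$, and once it reaches $a^*$ it stays at or above $a^*$. If $a<a^*$ throughout $I_k$, then (13) and (14) give
$$a'\gtrsim5^k\min\{m_k,\ k^{-4}a^*\}\qquad\text{on }I_k'.$$
The length of $I_k'$ is $2k^{-2}4^{-k}$. In either case, the final value of $a$ is at least $\min\{m_k,a^*\}$ for large $k$. This proves (i). □

**Lemma 3.3** *Let $H=\ell_2$, let $S$ be the right shift, and let $n=\infty$. Then the hypotheses of Lemma 3.2 cannot hold with $v_k(0)=2^{-k}m_ke_1$ for all $k\ge k_0$.*

*Proof* Suppose that they hold. As $S^*e_1=0$, Lemma 3.2(i) applies for all $k\ge K$, and the two summands of $V_k$ are orthogonal. Put $\varrho_k=|V_k|/m_k$. Since $k^2/(2k+2)\ge4$ for $k\ge9$,
$$\varrho_k\ge2^{-k},\qquad\varrho_k\ge\min\{1,4\varrho_{k+1}\}.$$
Thus $\varrho_k\ge\min\{1,4^j2^{-k-j}\}$ for every $j$, and so $\varrho_k\ge1$.

Let $\hat V_k=V_k/|V_k|$. Its coordinates satisfy $|\hat V_k(1)|\le2^{-k}$ and $|\hat V_k(j+1)|\le|\hat V_{k+1}(j)|$. Hence $|\hat V_k(j)|\le2^{-k-j+1}$ for all $j$, and
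$$1=|\hat V_k|^2\le\sum_{i\ge k}4^{-i}<1,$$
a contradiction. □

We can now prove the main non-existence theorem.

**Theorem 3.2** *Let $p\ne2$.*

*(a) Let $E=L^p(\mu)$, where $\mu$ is not purely atomic. There is a convex function $\Psi$ on $E$ which attains its minimum, satisfies (7), and has the following property. For every $p$-kernel $f$, there is a dense set of points $x_0$ for which (1), with $A=\nabla\Psi$, has no solution on any interval $[0,T]$, $T>0$.*

*(b) Let $E^*$ contain $\ell_q(\ell_2)$ isometrically. There is a convex function $\Psi$ on $E$ which attains its minimum and satisfies (7), such that for every radial kernel the same non-existence occurs for some $x_0$.*

*Proof* In both parts, $H=\ell_2$ and $S$ is the right shift.

(a) Choose disjoint atomless sets $\Omega_k$ with $0<\mu_k:=\mu(\Omega_k)\le m_k^q$. On $\Omega_k$, with its normalized measure, choose independent standard Gaussian variables $G_{k,j}$, $j\ge-1$, and extend them by zero. Put
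$$U_k(c,v)=\mu_k^{-1/q}\Big(cG_{k,0}+\sum_{j\ge1}v(j)G_{k,j}\Big).$$
These maps into $L^q(\mu)$ are uniformly bounded. Define $\Psi$ by (6). By (8), it is minimized at $\sum_k\bar s_k\mu_k^{-1/p}G_{k,0}$.

Let
$$\xi_k=U_k(-b_kt_{k-\nu},\ 2^{-k}m_ke_1)+m_k\mu_k^{-1/q}G_{k,-1}.$$
Let $\mathcal D$ consist of all $\xi\in L^q(\mu)$ that coincide with $\xi_k$ on $\Omega_k$ for all large $k$. Since the $\Omega_k$ are disjoint and $\sum\|\xi_k\|<\infty$, the set $\mathcal D$ is dense. Hence $\nabla f^*(\mathcal D)$ is dense in $E$.

Suppose that $x$ solves (1) on $[0,T]$, where $T\le1$ and $\nabla f(x_0)\in\mathcal D$. By (9), for all large $k$,
$$\nabla f(x(t))=U_k(c_k,v_k)+m_k\mu_k^{-1/q}G_{k,-1}=\mu_k^{-1/q}r_kG\qquad\text{on }\Omega_k.$$
Here $(c_k,v_k)$ solves (10), $r_k=(c_k^2+|v_k|^2+m_k^2)^{1/2}$, and $G$ is a standard Gaussian variable. In particular $x(t)\ne0$, so $\theta(x(t))\asymp1$ on $[0,T]$. On $\Omega_k$ we have
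$$x(t)=\beta^{-1}(RG),\qquad R=\mu_k^{-1/q}r_k/\theta(x(t))\gtrsim1.$$

Each $G_{k,j}$ is the sum of $\mathbb E[G_{k,j}G]\,G$ and a centred variable independent of $G$. Consequently,
$$U_k^*x(t)=\kappa_k\cdot(c_k,v_k),\qquad\kappa_k=\mu_k^{1/p}r_k^{-1}\,\mathbb E\big[G\beta^{-1}(RG)\big].$$
The integrand is nonnegative and $\lesssim|G|(1+|RG|^{q-1})$. On $\{|G|\ge1\}$ it is $\gtrsim R^{q-1}$. So the expectation is $\asymp R^{q-1}$. Since $(q-1)/q=1/p$, we obtain $\kappa_k\asymp r_k^{q-2}$. Thus (11) holds, which contradicts Lemma 3.3.

(b) Let $U:\ell_q(\mathbb R\times\ell_2)\to E^*$ be a linear isometry, and let $U_k$ be its restriction to the $k$th summand. As $U^*$ is onto, (8) provides a minimizer. Choose $x_0$ with
$$\nabla f(x_0)=\sum_kU_k(-b_kt_{k-\nu},\ 2^{-k}m_ke_1).$$
For a solution of (1), we have $\nabla f(x(t))=UP(t)$, where $P_k=(c_k,v_k)$ solves (10). Differentiating $f^*\circ U$, which depends only on $\|P\|$, gives
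$$U_k^*x=\varphi^{-1}(\|P\|)\,\|P\|^{1-q}\,|P_k|^{q-2}P_k.\tag{15}$$
For small $T$ we have $\|P\|\asymp1$. So (11) holds with $r_k=|P_k|$, or with $r_k=m_k$ when $P_k=0$. This again contradicts Lemma 3.3. □

With one-dimensional $H$, the same construction produces two solutions.

**Theorem 3.3** *Let $p\ne2$. There is a convex function $\Psi$ on $\ell_p$, attaining its minimum and satisfying (7), with the following property. For every radial kernel, there is $x_0$ for which (1), with $A=\nabla\Psi$, has two solutions that differ at arbitrarily small times.*

*Proof* Take $H=\mathbb R$, $S=I$ and $U_k(c,v)=(c+v)e_{2k-1}+(c-v)e_{2k}$. A minimizer exists by (8). In the variable $\xi=\nabla f(x)=\sum U_k(c_k,v_k)$, consider the equations
$$\xi'=-\nabla\Psi_n(\nabla f^*(\xi)).\tag{16}$$
Their right sides are continuous and, by (9), take values in one compact subset of $\ell_q$. Schauder's theorem therefore gives solutions from every initial point.

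Let $\xi^0=\sum U_k(-b_kt_{k-\nu},0)$. On the closed subspace where all $v_k$ vanish, all $y_k$ and $w_k$ vanish too. Applying Schauder's theorem in this subspace gives a solution from $\xi^0$, for $n=\infty$, with $v_k\equiv0$ for all $k$.

For large finite $n$, let $\xi^n$ solve (16) from $\xi^0+U_n(0,m_n)$. Choose $T\le1$ so that all these solutions stay within $\|\xi^0\|/2$ of $\xi^0$. Recall the elementary estimate
$$\frac{|a|^{q-2}a-|b|^{q-2}b}{a-b}\asymp(|a|+|b|)^{q-2}\qquad(a\ne b).$$
Applied to the pairs $(c_k+v_k,\,c_k-v_k)$ and $(v_k+c_k,\,v_k-c_k)$, it gives (11) with $M$ independent of $n$. Here $r_k=\max\{|c_k|,|v_k|\}$, or $r_k=m_k$ when this maximum is zero.

By Lemma 3.2 and downward induction, $\xi^n$ satisfies $V_k\ge m_k$ for $K\le k\le n$, with $K$ independent of $n$. By the Arzelà–Ascoli theorem, a subsequence of $\xi^n$ converges uniformly. The limit solves (16) for $n=\infty$ from $\xi^0$, and it has $v_k(t_k+\tau_k)\ge m_k$ for all $k\ge K$. □

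### 3.3 An Affine Counterexample

If $p<2$ and $f=\|\cdot\|^p/p$ on $L^p(\mu)$, then $\nabla f^*$ is Lipschitz on bounded sets. Picard's theorem then solves (1) locally for every locally Lipschitz $A$, so the regularity in Theorem 3.2(a) is optimal on the Hölder scale. For $p>2$, no smoothness assumption on a monotone $A$ restores existence.

**Theorem 3.4** *Let $p>2$, let $f=\|\cdot\|^p/p$ be a kernel on $E$, and let $E^*$ contain $\ell_q(\ell_2)$ isometrically. This holds for $E=L^p(\mu)$ whenever $\mu$ is not purely atomic. Then there are a bounded linear operator $\mathcal M:E\to E^*$ with $\langle\mathcal Mx,x\rangle=0$ for all $x$, a vector $b\in E^*$ and a point $x_0$ such that (1), with $Ax=\mathcal Mx-b$, has no solution on any interval $[0,T]$, $T>0$.*

*Proof* The assertion about $L^p(\mu)$ follows by normalizing the Gaussian maps in the proof of Theorem 3.2(a).

*Step 1: the operator.* Fix an integer $N$ with $N(2-q)\ge2$, and put $\sigma=q-1+1/N\in\,]0,1[$. The matrix $(j^{q-i})_{1\le i,j\le N}$ is invertible and $q$ is not an integer. So we can choose $\alpha_0,\dots,\alpha_N$ such that
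$$\Gamma(s):=\alpha_0+\frac1q\sum_{j=1}^N\alpha_j(s+j)^q=s^N+O(|s|^{N+1})\qquad(s\to0).$$
Keep $t_k=2^{-k}$, $m_k=1/k!$ and the right shift $S$ on $\ell_2$. Put
$$\varepsilon_k=64^{-k},\qquad a_k=\frac{m_k}{m_{k+1}^{q-1}\varepsilon_{k+1}},\qquad d_k=m_k\varepsilon_k^{-N}t_k^{1-q}\qquad(k\ge1).$$
Since $q<2$, both $a_k$ and $d_k$ are negligible.

Let $X$ be the $\ell_q$-sum of Hilbert blocks $(c_k,v_k)\in\mathbb R\times\ell_2$ and scalar blocks $s_{k,j}$, where $k\ge1$ and $1\le j\le N$. With $\kappa_k=(c_k^2+|v_k|^2)^{(q-2)/2}$, consider the system
$$\begin{aligned}s_{k,j}'&=t_k-d_k\alpha_j\kappa_kc_k,&s_{k,j}(0)&=t_k(j-t_k),\\ c_k'&=d_k\sum_{j=1}^N\alpha_j|s_{k,j}|^{q-2}s_{k,j},&c_k(0)&=m_k\varepsilon_k^{-N}\Gamma(-t_k),\\ v_k'&=a_k\kappa_{k+1}Sv_{k+1}-a_{k-1}\kappa_{k-1}S^*v_{k-1},\quad&v_k(0)&=2^{-k}m_ke_1.\end{aligned}\tag{17}$$
Terms with index $k-1=0$ are omitted, and $\kappa_k(c_k,v_k)$ is read as zero when the block vanishes.

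The system has the form $P'=b_0-\mathcal M_0J_qP$, where $b_0\in X$ and $\mathcal M_0:X^*\to X$ is bounded and skew. Let $U:X\to E^*$ be a linear isometry. Put $\mathcal M=U\mathcal M_0U^*$, $b=Ub_0$ and $x_0=\nabla f^*(UP(0))$. As in (15), a solution of (1) gives a solution of (17) in $X$.

Suppose that one exists on $[0,T]$. Decrease $T\le1/2$ so that $\frac12|s|^N\le|\Gamma(s)|\le2|s|^N$ for $|s|\le T$. From now on $k$ is large.

*Step 2: rescaling.* The solution is bounded, so $s_{k,j}=t_k(t-t_k+j)+O(d_k)$. Integrating the second equation of (17) gives
$$\hat c_k:=c_k/m_k=\varepsilon_k^{-N}\Gamma(t-t_k)+\text{negligible}.\tag{18}$$
Put $u_k=v_k/m_k$ and $h_k=\varepsilon_k^{-1}(\hat c_k^2+|u_k|^2)^{(q-2)/2}u_k$. The third equation becomes
$$u_k'=Sh_{k+1}-64k^qS^*h_{k-1},\qquad u_k(0)=2^{-k}e_1.\tag{19}$$

Let $R_k=\max\{1,\sup_t|u_k|\}$ and $l=|t-t_k|/\varepsilon_k$. We always have $\varepsilon_k|h_k|\le R_k^{q-1}$. For $l\ge1$, (18) also gives $\varepsilon_k|h_k|\lesssim R_kl^{-N(2-q)}$. Splitting the first integral below at $l=R_k^{1/N}$, and writing $\Delta_k=[\frac34t_k,\frac54t_k]$, we obtain
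$$\int_0^T|h_k|\lesssim R_k^\sigma,\qquad\int_{[0,T]\setminus\Delta_k}|h_k|\lesssim R_k\varepsilon_k/t_k=32^{-k}R_k.\tag{20}$$

*Step 3: $R_k\lesssim2^k$.* By (19) and (20), there is $K$ such that, for $k>K$,
$$R_k\lesssim1+R_{k+1}^\sigma+k^qR_{k-1}^\sigma\qquad\text{and}\qquad\sigma(k+1)^2\le k^2.$$
Let $\epsilon>0$. Since $R_k\lesssim k!$, the sequence $R_k2^{-k}e^{-\epsilon k^2}$, $k\ge K$, attains its maximum $\vartheta$. If it does so at $K$, then $\vartheta\le R_K$. If it does so at some $k>K$, then
$$\vartheta\lesssim1+k^q2^{-(1-\sigma)k}\vartheta^\sigma\lesssim1+\vartheta^\sigma.$$
So $\vartheta$ is bounded independently of $\epsilon$. Let $\epsilon\downarrow0$.

*Step 4: the contradiction.* Put
$$W_k=\int_{\Delta_k}h_k,\qquad V_k=2^{-k}e_1+SW_{k+1}.$$
By orthogonality, $|V_k|\ge\max\{2^{-k},|W_{k+1}|\}$. Also $|V_k|\lesssim2^k$. For $t\in\Delta_k$, the interval $[0,t]$ contains $\Delta_{k+1}$ and misses $\Delta_{k-1}$. Hence (19), (20) and Step 3 give
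$$|u_k(t)-V_k|\le8^{-k}\le4^{-k}|V_k|\qquad(t\in\Delta_k).$$
It follows that
$$|W_k-g_kV_k|\le4^{-k}g_k|V_k|,\qquad g_k:=\varepsilon_k^{-1}\int_{\Delta_k}(\hat c_k^2+|u_k|^2)^{(q-2)/2}\,dt.\tag{21}$$

The interval $|t-t_k|\le\varepsilon_k|V_k|^{1/N}$ lies in $\Delta_k$, and on it $|\hat c_k|+|u_k|\lesssim|V_k|$ by (18). So $g_k\gtrsim|V_k|^{\sigma-1}$, and
$$|V_{k-1}|\ge|W_k|\ge\delta_0|V_k|^\sigma$$
for some $\delta_0\in\,]0,1]$. Iterating gives $|V_k|\ge\delta_0^{1/(1-\sigma)}2^{-(k+j)\sigma^j}$ for all $j$. Thus $|V_k|\gtrsim1$ and $|W_k|\gtrsim1$.

By (21) and the definition of $V_k$, the unit vectors $\hat V_k=V_k/|V_k|$ now satisfy $|\hat V_k-S\hat V_{k+1}|\lesssim2^{-k}$. For a fixed large $k$, we get $|\hat V_k-S^j\hat V_{k+j}|\le1/2$ for every $j$. But $S^j\hat V_{k+j}\rightharpoonup0$ as $j\to\infty$, so $|\hat V_k|\le1/2$. This is a contradiction. □

## 4 Application to Lebesgue Spaces and Iterative Methods

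A purely atomic space $L^p(\mu)$ is isometric to $\ell_p$ or to a finite-dimensional $\ell_p^n$. There, $J_p$ acts coordinatewise and is weakly sequentially continuous. In a Hilbert space, $J_2$ is the identity. Theorems 3.1 and 3.2 therefore give the following classification.

**Theorem 4.1** *Let $f$ be a radial kernel on $E=L^p(\mu)$. The following are equivalent.*

*(i) $p=2$ or $\mu$ is purely atomic.*

*(ii) For every nonempty closed convex $C\subset E$, every continuous pseudo-monotone $A:C\to E^*$ has a trajectory from every point of $C$.*

*(iii) Equation (1) has a local solution for every $x_0$ whenever $A$ is a bounded, Hölder continuous gradient of a convex function that attains its minimum.*

Now let $L^p(\mu)$ be infinite-dimensional and $f=\|\cdot\|^p/p$. Adding Theorem 3.3 and the classical uniqueness in Hilbert space, we find that (1) has a unique local solution for all continuous monotone $A$ and all $x_0$ if and only if $p=2$.

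Non-existence also restricts the behaviour of iterative methods for small steps. Consider any scheme
$$\nabla f(x_{j+1})=\nabla f(x_j)-\lambda A\tilde x_j,\qquad\text{where}\quad\max_{j\lambda\le1}\|\tilde x_j-x_j\|\to0\ \text{ as }\lambda\to0.\tag{22}$$
For bounded $A$, this includes mirror descent, the Bregman extragradient method and the Bregman proximal method. The last of these iterates the resolvent $\mathrm{Res}_\lambda=(\nabla f+\lambda A)^{-1}\circ\nabla f$. Define $x^\lambda$ as in Algorithm 3.1.

**Corollary 4.1** *Let $f$, $A=\nabla\Psi$ and $x_0$ be as in Theorem 3.2, and let $0<T\le1$. For a scheme (22), there is no sequence $\lambda_n\to0$ such that $x^{\lambda_n}(t)$ converges in norm for all $t$ in a dense subset of $[0,T]$. In particular, the norm limit*
$$\lim_{m\to\infty}(\mathrm{Res}_{t/m})^mx_0$$
*fails to exist for arbitrarily small $t>0$.*

*Proof* Since $A$ is bounded, $\|\nabla f(x^\lambda(t))-\nabla f(x^\lambda(s))\|\lesssim|t-s|+\lambda$. Convergence on a dense set would therefore imply uniform convergence to a continuous curve. Summing (22) and passing to the limit would give a solution of (1). For the last assertion, take $\lambda_n=1/n!$ and rational $t$. □

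## 5 Examples

**Example 5.1** Let $f=\|\cdot\|^3/3$ and let $C$ be a closed ball, as in [11, Example 5.2]. In $\ell_3$, every bounded continuous pseudo-monotone operator with $VI(C,A)\ne\emptyset$ has a trajectory on $[0,\infty[$ from every point of $C$. In $L^3[0,1]$, take the affine operator of Theorem 3.4 and a ball containing $x_0$ in its interior. This monotone variational inequality has a solution. By Remark 2.1, however, no trajectory starts at $x_0$.

**Example 5.2** The function $f(x)=\int_0^1(1+x(s)^2)^{p/2}\,ds$ is a $p$-kernel on $L^p[0,1]$, so Theorem 3.2(a) applies when $p\ne2$. Its integrand is real analytic with positive second derivative. Thus the failure is not caused by the behaviour of $|s|^p$ at $s=0$.

**Example 5.3** Let $E$ be the real Schatten class $\mathcal S_p$ on $\ell_2$, and fix mutually orthogonal infinite-dimensional subspaces $H_k\subset\ell_2$. An operator sending each $e_k$ to a vector $P_k\in H_k$ has singular values $|P_k|$. Hence $\mathcal S_q$ contains $\ell_q(\ell_2)$ isometrically. Theorem 3.2(b) applies for $p\ne2$, and Theorem 3.4 applies for $p>2$. The same holds for $E=\ell_p(\ell_2)$.

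## 6 Conclusions

This paper determines the Lebesgue spaces in which monotonicity, or pseudo-monotonicity, can replace the Lipschitz condition for the flow defined by a duality mapping.

(i) In $\ell_p$ and in Hilbert spaces, every continuous pseudo-monotone variational inequality has local trajectories. In $\ell_p$ with $p\ne2$, they need not be unique.

(ii) If $p\ne2$ and $\mu$ is not purely atomic, existence fails in $L^p(\mu)$ for a convex minimization problem, for every $p$-kernel and a dense set of initial points. For $p>2$ and $f=\|\cdot\|^p/p$, it also fails for an affine monotone operator.

(iii) In the spaces of (ii), the exponential formula of [7] does not extend to the resolvents defined by $p$-kernels.

These results concern the limit of small steps on a finite time interval. They neither use nor contradict theorems on the convergence of an algorithm as the number of iterations grows. We have not determined whether some kernel on $L^p[0,1]$ that is not a $p$-kernel gives existence for all continuous monotone operators.
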